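# Censoring can improve hazard rate estimation when data are measured with supersmooth error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime is right censored and then measured with an additive error of known law. We ask how censoring affects the best rate for estimating its hazard rate on a compact interval. For Gaussian, Cauchy and other supersmooth errors, and for every censoring tail, we determine the minimax rates, both integrated and pointwise. They are governed by a weighted Chebyshev problem. With Gaussian error, Hölder regularity $\beta$ and no censoring, the integrated squared risk has order $(\log n)^{-3\beta/2}$, instead of the classical deconvolution rate $(\log n)^{-\beta}$. Censoring leaves this order unchanged if and only if its cumulative hazard is $O(x^2)$. Lighter censoring tails make estimation faster. One regression estimator attains all these rates without knowledge of the regularity or of the censoring law.

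**Keywords.** Deconvolution; Hazard rate; Minimax rate; Moment problem; Right censoring.

**AMS Subject Classification:** Primary 62G05; secondary 62N01, 62C20.

## 1. Introduction

Suppose that we observe

$$Y_j=(X_j\wedge C_j)+\varepsilon_j,\qquad \delta_j=\mathbb 1_{X_j\le C_j},\qquad j=1,\dots,n. \tag{1}$$

The lifetimes $X_j\ge0$, the censoring times $C_j\in[0,\infty]$ and the errors $\varepsilon_j$ form three independent i.i.d. sequences. The error density $f_\varepsilon$ is known, and the target is the hazard rate $h_X$ on $A=[0,1]$. Comte, Mabon and Samson (2017) estimate it by minimizing a regression contrast over spline spaces. Their method requires ordinary smooth errors, which excludes the Gaussian and Cauchy laws.

Censoring and noise are usually regarded as two losses of information that add up. In (1), however, censoring acts before the noise. It removes long lifetimes whose noisy versions would otherwise be confused with those in $A$. *Can censoring therefore make $h_X$ easier to estimate, and if so, for which censoring laws and by how much?* We answer this question for supersmooth errors, including the two excluded laws.

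The available benchmarks come from Fourier methods. On the real line, the squared risk of Gaussian deconvolution has order $(\log n)^{-\beta}$ (Carroll and Hall, 1988; Fan, 1991), because only frequencies up to order $\sqrt{\log n}$ can be used. The quotient estimator of Comte, Samson and Stirnemann (2018) for model (1) is built from such frequency cut-offs. Meister (2007) obtains $(\log n/\log\log n)^{-2\beta}$ for compactly supported densities. In a multivariate model with unknown noise, Gassiat, Le Corff and Lehéricy (2022) obtain the global rate $(\log n/\log\log n)^{-\beta(2-2/p)}$ for tails $e^{-|x|^p}$, $p>2$, and adapt to $p$. Rebafka and Roueff (2015) use polynomial estimators under compact support, and Mabon (2017) treats the half-line when the noise is also nonnegative.

We attach an index $N_n$ to each censoring tail and prove that the minimax squared risk has order $N_n^{-2\beta}$ on $A$, and $(\sqrt x/N_n+N_n^{-2})^{2\beta}$ at a point $x$. For Gaussian error this gives two rates which, to our knowledge, are new:

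- Nonnegativity alone, without any tail condition, yields $(\log n)^{-3\beta/2}$.
- Weibull censoring of shape $p>2$ yields $(\log n/\log\log n)^{-\beta(2-1/p)}$.

Meister's rate is the limiting case of bounded censoring. The intuition is that the data determine about $\log n$ moments of a variable living on $[0,\sqrt{\log n}]$, and that polynomials resolve finer detail near an end of their interval. Censoring shortens the effective interval.

Several tools are borrowed. The contrast is a localized form of the one in Comte, Gaïffas and Guilloux (2011), Plancade (2011) and Comte, Mabon and Samson (2017). Fitting a probability measure to estimated moments follows Wu and Yang (2020). Lower bounds by moment matching and polynomial duality go back at least to Lepski, Nemirovski and Spokoiny (1999).

Section 2 constructs the estimator, and Section 3 states the matching upper and lower bounds. Section 4 computes the index and derives the threshold at which censoring starts to help. Section 5 contains all proofs.

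## 2. Estimation procedure

### 2.1. Notation and assumptions

Put $Z=X\wedge C$, $L=\log n$, $S_V(x)=\mathbb P(V\ge x)$ and $g^*(u)=\int e^{iux}g(x)\,dx$. We write $\|g\|_A$ for the $\mathbb L^2(A)$ norm and $\|g\|_{\infty,T}$ for the supremum of $|g|$ on $[0,T]$. The space of polynomials of degree at most $k$ is $\Pi_k$. For $\beta>0$ and $j=\lceil\beta\rceil-1$, the Hölder norm on $[0,2]$ is

$$|g|_\beta=\sum_{i\le j}\|g^{(i)}\|_{\infty,2}+\sup_{0\le x<y\le2}\frac{|g^{(j)}(x)-g^{(j)}(y)|}{|x-y|^{\beta-j}}.$$

Fix $B>0$ and $S_0\in(0,1)$.

**Assumption (A1).** $X$ has a density, $|h_X|_\beta\le B$ and $S_Z(2)\ge S_0$.

No moment of $X$ and no regularity of the law of $C$ are required. The next assumption is not needed for the upper bound.

**Assumption (A2).** $\mathbb E|\varepsilon|^\gamma<\infty$ for some $\gamma>0$, and the noise is supersmooth of order $s\in[1,\infty]$. For $s<\infty$ this means that
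$$c_1e^{-b_1|u|^s}\le|f_\varepsilon^*(u)|\le c_2e^{-b_2|u|^s}$$
with positive constants. For $s=\infty$ it means that $f^*_\varepsilon$ has compact support.

Define

$$K=\lfloor L/40\rfloor,\qquad U=\max\{u\in[0,K]:|f_\varepsilon^*|\ge n^{-1/8}\text{ on }[-u,u]\},\qquad R=2K/U.$$

For every noise law, $R\ge2$ and $R=O(L)$. Under (A2), $U\asymp L^{1/s}$ and $R\asymp L^{1-1/s}$.

The estimator uses a fixed integer $r\ge0$, and we set $\nu=3r+3$. Unless stated otherwise, the positive constants $\mathfrak c,\mathfrak C$ depend only on $\beta,B,S_0,r$ and $f_\varepsilon$. All statements hold for $n\ge n_0$, where $n_0$ has the same dependence.

### 2.2. A band-limited change of time

Let

$$\Phi(y)=\frac{6(y-\sin y)}{y^3}=\frac32\int_{-1}^1(1-|v|)^2e^{ivy}\,dv,\qquad q(x)=R\{\Phi(1)-\Phi(1+x/R)\}.$$

Then $q(x)/R=\int e^{iux}\pi(du)$ for a complex measure $\pi$ on $[-1/R,1/R]$ with total variation at most 2. For $l\in\{0,1\}$, put $G_l=\mathbb P(q(Z)\in\cdot\,,\ \delta=l)$, and let $G=G_0+G_1$. For $0\le k\le 2K$, we estimate $M_{k,l}=\int(v/R)^kG_l(dv)$ by

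$$\widehat M_{k,l}=\frac1n\sum_{j=1}^n\mathbb 1_{\delta_j=l}\ \mathrm{Re}\int\frac{e^{iuY_j}}{f^*_\varepsilon(u)}\,\pi^{\star k}(du).$$

**Lemma 2.1.** *For $x\ge0$, we have $q'(x)>0$ and $0\le q(x)\le x\wedge R$. The $\widehat M_{k,l}$ are unbiased, and the event $\Omega=\{\max_{k,l}|\widehat M_{k,l}-M_{k,l}|\le n^{-1/4}\}$ satisfies*
$$\mathbb P(\Omega^c)\le4(2K+1)\exp(-n^{1/10}/2).$$

Choose nonnegative measures $\widehat G_0,\widehat G_1$ on $[0,R]$, whose sum $\widehat G$ has mass one, that minimize

$$\max_{k,l}\Big|\int(v/R)^k\,\widehat G_l(dv)-\widehat M_{k,l}\Big|$$

up to $n^{-1/4}$. For measurability, take the first such pair in a fixed countable weakly dense family.

### 2.3. Definition of the contrast

Let $\sigma(v)=v/(2+v)$ and $\varphi=\sigma\circ q$. For an integer $m\ge1$, let $F_m(\vartheta)=\{\sin(m\vartheta)/(m\sin\vartheta)\}^2$. Given $y_0=\sin^2\vartheta_0$ with $\vartheta_0\in[0,\pi/4]$, define the Jackson-type weight

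$$w_{m,y_0}(\sin^2\vartheta)=F_m(\vartheta-\vartheta_0)^\nu+F_m(\vartheta+\vartheta_0)^\nu.$$

The right side is an even trigonometric polynomial in $2\vartheta$, so $w_{m,y_0}\in\Pi_{\nu(m-1)}$. For $x\in A$, $w=w_{m,\varphi(x)}$ and $t\in\Pi_r$, set

$$\gamma_{n,x}(t)=\int\Big(\int_0^{\sigma(v)}t^2(y)w(y)\,dy\Big)\widehat G(dv)-2\int(tw)(\sigma(v))\,\widehat G_1(dv). \tag{2}$$

Let $\tilde h$ be the hazard rate of $\varphi(X)$, and $\tilde S$ the survival function of $\varphi(Z)$. With $G_l$ in place of $\widehat G_l$, the contrast equals $\int(t^2-2t\tilde h)w\tilde S$. Its minimizer is thus a local polynomial fit to $\tilde h$. The target is recovered from $h_X=\varphi'\cdot(\tilde h\circ\varphi)$.

### 2.4. Data-driven choice of the degree

For $P\in\Pi_K$, put

$$\widehat J(P)=\int P^2\,d\widehat G+n^{-1/8}\int_0^RP^2(v)\,dv.$$

Define

$$\widehat N=-\log\min\{\widehat J(P):P\in\Pi_K,\ P(-1)=1\},\qquad \widehat m=1\vee\lceil\widehat N/(20\nu)\rceil. \tag{3}$$

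If $\mathbf H$ is the Hankel matrix of $\widehat J$ and $\mathbf e=((-1)^k)_{0\le k\le K}$, then $\widehat N=\log({}^t\mathbf e\,\mathbf H^{-1}\mathbf e)$.

Let $\hat t_x$ minimize (2) over $\Pi_r$ with $m=\widehat m$. The estimator is

$$\hat h(x)=\varphi'(x)\,\hat t_x(\varphi(x)),$$

truncated to $[0,n]$. It is set to zero if there is no unique minimizer.

## 3. Risk bound and optimality

### 3.1. Risk bound

By a *weight* we mean a nonincreasing function $\omega:[0,R]\to(0,1]$ equal to 1 on $[0,2]$. Define

$$\mathcal N(k,\omega)=\sup\{\log|P(-1)|:\ P\in\Pi_k,\ \|P\omega\|_{\infty,R}\le1\}.$$

Let $S$ be the survival function of any $[0,\infty]$-valued variable. Let $\omega_S$ equal 1 on $[0,2]$ and $S\vee n^{-1}$ on $(2,R]$. The *resolution index* of $S$ is

$$N_n(S)=\mathcal N(K,\omega_S). \tag{4}$$

A lighter tail gives a larger index. We also write $\rho_N(x)=\sqrt x/N+N^{-2}$.

**Theorem 3.1.** *Let $f_\varepsilon$ be any density, and assume (A1) with $\beta\le r+1$. With $N=N_n(S_Z)$,*

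$$\mathbb E\,\sup_{x\in A}\frac{|\hat h(x)-h_X(x)|^2}{\rho_N(x)^{2\beta}}\le\mathfrak C.$$

*In particular, $\mathbb E\|\hat h-h_X\|_A^2\le\mathfrak CN^{-2\beta}$.*

The bound involves the true tail of $X\wedge C$. The estimator therefore benefits automatically from a light tail of either variable.

### 3.2. Minimax rates

Let $\mathcal P(S)$ be the set of laws of independent pairs $(X,C)$ that satisfy (A1) and

$$S/2\le S_C\le2S\quad\text{on }(2,\infty).$$

The censoring law remains an unknown nuisance parameter, and only the size of its tail is specified.

**Theorem 3.2.** *Assume (A2). Uniformly over all survival functions $S$ and all $x\in A$,*

$$\inf_{\check h}\sup_{\mathcal P(S)}\mathbb E\|\check h-h_X\|_A^2\asymp N_n(S)^{-2\beta},\qquad \inf_{\check h}\sup_{\mathcal P(S)}\mathbb E|\check h(x)-h_X(x)|^2\asymp\rho_{N_n(S)}(x)^{2\beta},$$

*where the infima are over all estimators. Both rates are attained by $\hat h$ when $r+1\ge\beta$. For $S\equiv1$, they also hold in the uncensored submodel $C=\infty$.*

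## 4. Illustrations

The next result makes the rates explicit. Put $\Lambda=-\log S$ and $N_n^\circ=L^{(1+1/s)/2}$, and define $s'$ by $1/s+1/s'=1$. Constants in parts 2) and 3) may depend on $S$.

**Proposition 4.1.** *Assume (A2).*

1) *For every $S$, $\mathfrak cN_n^\circ\le N_n(S)\le\mathfrak CL$.*

2) *Let $s>1$. Then $N_n(S)\asymp N_n^\circ$ if and only if $\Lambda(x)=O(x^{s'})$ as $x\to\infty$. If $\Lambda(x)/x^{s'}\to\infty$, then $N_n(S)/N_n^\circ\to\infty$.*

3) *Let $s>1$, and suppose that $\Lambda(x)\asymp x^p$ at infinity with $p>s'$. Then $N_n(S)\asymp(L/\log L)^{1-1/(2p)}$. If $S$ vanishes eventually, this holds with $p=\infty$.*

For Gaussian error, $s=s'=2$, and the minimax squared risks are as follows.

| Censoring tail | Integrated risk | Risk at $x=0$ |
|---|---|---|
| None, log-normal, Gamma, or Weibull with $p\le2$ | $L^{-3\beta/2}$ | $L^{-3\beta}$ |
| Weibull with $p>2$ | $(L/\log L)^{-\beta(2-1/p)}$ | $(L/\log L)^{-\beta(4-2/p)}$ |
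| Bounded | $(L/\log L)^{-2\beta}$ | $(L/\log L)^{-4\beta}$ |

*Discussion about the rates.* Under (A1) and (A2), censoring never worsens the order of the risk. Weibull censoring improves it exactly when $1/p+1/s<1$. For Cauchy error, censoring has no effect on the order: the risk is $L^{-2\beta}$ on $A$ and $L^{-4\beta}$ at the origin.

Since $N_n(S)\ge\mathfrak c\sqrt L$ for every noise law (see (8) below), the integrated rate $L^{-\beta}$ is always attainable. It is the minimax rate for band-limited noise without censoring. The classical Gaussian rate is thus, for lifetimes, the worst rate over all noise laws.

These results concern orders of magnitude. The numerical constants of Section 2 were chosen to simplify the proofs and are not calibrated for practical sample sizes.

## 5. Proofs

### 5.1. About polynomials

Let $\mathsf T_k$ be the Chebyshev polynomial, and let $T\ge1$ and $P\in\Pi_k$. We use the inequalities of Markov, Nikolskii and Chebyshev:

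$$\|P'\|_{\infty,T}\le\frac{2k^2}T\|P\|_{\infty,T},\qquad \|P\|^2_{\infty,T}\le\frac{(k+1)^2}T\int_0^TP^2, \tag{5}$$

$$|P(z)|\le\mathsf T_k(1+2|z|/T)\,\|P\|_{\infty,T}. \tag{6}$$

Inequality (6) is classical for real $P$ and $z\le0$. Lemma 5.1 a) extends it to complex $P$ and $z$. From $\mathsf T_k(\cosh u)=\cosh ku$, we also have

$$\tfrac12e^{k/\sqrt T}\le\mathsf T_k(1+2/T)\le e^{2k/\sqrt T},\qquad|\mathsf T_k(y)|\le(2|y|)^k\quad(y\in\mathbb R,\ |y|\ge1). \tag{7}$$

Taking $P(x)=\mathsf T_K(1-2x/R)$ for the lower bound, and (6) with $T=2$ for the upper bound, gives

$$\mathfrak c\sqrt L\le K/\sqrt R-\log2\le N_n(S)\le2K. \tag{8}$$

In particular, every fixed power of $L$ is $e^{o(N_n(S))}$, uniformly in $S$. We use this repeatedly.

**Lemma 5.1.** *Let $\omega$ be a weight, $k\ge1$ and $P\in\Pi_k$.*

a) *If $P(z)=1$ for a complex $z\neq0$, there is a real $\tilde P\in\Pi_k$ with only nonnegative zeros such that $\tilde P(-|z|)=1$ and $|\tilde P|\le|P|$ on $[0,\infty)$. Here $P$ may be complex.*

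b) *For an integer $j\ge1$ and $|z|\le j$, $|P(z)|\le e^{j\mathcal N(k,\omega)}\|P\omega\|_{\infty,R}$.*

c) *$\mathcal N(2k,\omega^2)\le2\mathcal N(k,\omega)+\log(64k^2R)$.*

d) *$\|P\omega\|_{\infty,R}\le(k+1)\big(\int_0^RP^2\omega^2\big)^{1/2}$.*

*Proof.* a) Write $P(x)=\prod_i(x-a_i)/(z-a_i)$ and take $\tilde P(x)=\prod_i(|a_i|-x)/(|a_i|+|z|)$.

b) Call $P$ admissible if $\|P\omega\|_{\infty,R}\le1$, and write $\mathcal N=\mathcal N(k,\omega)\ge0$. If $P$ is admissible, so is $P(\theta\,\cdot)$ for $\theta\in[0,1]$. Hence $|P|\le e^{\mathcal N}$ on $[-1,0]$. As $\omega$ is nonincreasing, $e^{-\mathcal N}P(\cdot-1)$ is then admissible. By induction, $|P|\le e^{j\mathcal N}$ on $[-j,0]$. Part a) extends the bound to the disc.

c) Note that $e^{-\mathcal N(k,\omega)}=\inf\{\|P\omega\|_{\infty,R}:P\in\Pi_k,\ P(-1)=1\}$. Let now $P\in\Pi_{2k}$ with $P(-1)=1$. By a), we may assume that

$$P=\prod_{i=1}^{2k+1}f_i,\qquad f_i(x)=\frac{a_i-x}{a_i+1},\qquad0\le a_1\le\dots\le a_{2k+1}=\infty,$$

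where $f_i=1$ if $a_i=\infty$. Set $Q=\prod_{j=1}^kf_{2j}$, so that $Q\in\Pi_k$ and $Q(-1)=1$.

Fix $x\in[0,R]$. If $a_{2j}\le x$, then $|f_{2j}(x)|\le|f_{2j-1}(x)|$. Otherwise, $|f_{2j}(x)|\le|f_{2j+1}(x)|$. These comparisons use distinct odd indices and leave one odd index $i$ unused. Thus $Q(x)^2\le|H(x)|$, where $H=P/f_i\in\Pi_{2k}$.

Let $T=x\vee2$. By (5), $|H|\ge\frac12\|H\|_{\infty,T}$ on a subinterval of $[0,T]$ of length $1/(8k^2)$. It contains a point $y$ with $|y-a_i|\ge1/(16k^2)$. Since $1+a_i\le1+R+|y-a_i|$, we get $|f_i(y)|\ge1/(32k^2R)$. Therefore

$$Q(x)^2\le64k^2R\,\|P\|_{\infty,T}\le64k^2R\,\|P\omega^2\|_{\infty,R}\,\omega(x)^{-2},$$

which proves c).

d) Apply the second inequality of (5) on $[0,x\vee2]$, where $\omega\ge\omega(x)$. □

**Lemma 5.2.** *Let $y_0\in[0,1/2]$, $\varrho=\sqrt{y_0}/m+m^{-2}$ and $w=w_{m,y_0}$. Then*

$$0\le w(y)\le2\cdot4^\nu(1+|y-y_0|/\varrho)^{-\nu}\ \text{ on }[0,1],\qquad w\ge4^{-\nu}\ \text{ on }[y_0,y_0+\varrho]\cap[0,1/2].$$

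*Proof.* Write $y=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and put $\xi=m(\sqrt y-\sqrt{y_0})$. We have

$$|\sin(\vartheta+\vartheta_0)|\ge|\sin(\vartheta-\vartheta_0)|\ge|\sin\vartheta-\sin\vartheta_0|,$$

so $w(y)\le2\min(1,|\xi|^{-2\nu})$. Moreover $y-y_0=2\sqrt{y_0}\,\xi/m+\xi^2/m^2$, which gives $1+|y-y_0|/\varrho\le(1+|\xi|)^2$. This proves the upper bound.

On the second interval, $0\le\xi\le1$ and $\vartheta\le\pi/4$. Hence $|\vartheta-\vartheta_0|\le\sqrt2/m$, and $F_m(\vartheta-\vartheta_0)\ge\frac12\sin^2\sqrt2\ge1/4$. □

### 5.2. Proof of Lemma 2.1

We have $\Phi'(y)=-6y^{-4}\{y(2+\cos y)-3\sin y\}$. The function $y-3\sin y/(2+\cos y)$ vanishes at 0 and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Thus $\Phi'<0$ on $(0,\infty)$. Together with $0<\Phi\le1$ and $|\Phi'|\le1$, this gives the claims on $q$.

For $k\le2K$, the measure $\pi^{\star k}$ is supported in $[-U,U]$. Unbiasedness follows from $\mathbb E[e^{iuY}\mid Z,\delta]=e^{iuZ}f^*_\varepsilon(u)$. Each summand is bounded by $4^Kn^{1/8}\le n^{1/5}$, so Hoeffding's inequality and a union bound control $\mathbb P(\Omega^c)$. □

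### 5.3. Proof of Theorem 3.1

The contribution of $\Omega^c$ is negligible, by Lemma 2.1, (8) and the truncation of $\hat h$. We work on $\Omega$ from now on.

The normalized moments of $\widehat G_l$ and $G_l$, up to order $2K$, differ by at most $3n^{-1/4}$. Let $H\in\Pi_{2K}$ have complex coefficients. By (6) and Cauchy's estimate on $|z|=R$, its coefficients in the basis $(v/R)^k$ are at most $36^K\|H\|_{\infty,R}$ in modulus. As $36^K\le n^{0.09}$,

$$\Big|\int H\,d(\widehat G_l-G_l)\Big|\le n^{-1/7}\|H\|_{\infty,R}. \tag{9}$$

We use two consequences of (9), proved below.

**Lemma 5.3.** *On $\Omega$, $\widehat N\ge N_n(S_Z)/9$.*

**Proposition 5.4.** *On $\Omega$, every polynomial $H$ of degree at most $\widehat N/10$ satisfies*

$$\Big|\int H\circ\sigma\ d(\widehat G_l-G_l)\Big|\le5e^{-\widehat N/4}\|H\|_{\infty,1},\qquad l=0,1.$$

On $[0,2]$, $\varphi'$ is bounded below and each derivative of $\varphi$ is bounded, uniformly in $R\ge2$. Hence $\tilde h$ has $\beta$-Hölder norm at most $\mathfrak C$ on $I=[0,\varphi(2)]\subset[0,1/2]$. Also $\tilde S\ge S_0$ on $I$, and $\varphi(2)-\varphi(1)\ge\mathfrak c$.

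Fix $x\in A$. Put $y_0=\varphi(x)$, $w=w_{\widehat m,y_0}$, $\varrho=\sqrt{y_0}/\widehat m+\widehat m^{-2}$ and $e_i(y)=((y-y_0)/\varrho)^i$. Since $y_0\le x$, Lemma 5.3 gives $\varrho\le\mathfrak C\rho_N(x)$. For $0\le i,j\le r$, let

$$\mathbf G_{ij}=\frac1\varrho\int_0^1e_{i+j}\,w\,\tilde S,\qquad\Upsilon_i=\frac1\varrho\,\mathbb E\big[\delta\,(e_iw)(\varphi(Z))\big].$$

Define $\widehat{\mathbf G},\widehat\Upsilon$ in the same way from $\widehat G_0,\widehat G_1$. For $t=\sum a_ie_i$,

$$\gamma_{n,x}(t)/\varrho={}^t\mathbf a\,\widehat{\mathbf G}\,\mathbf a-2\,{}^t\mathbf a\,\widehat\Upsilon.$$

*Estimation error.* The polynomials $y\mapsto\varrho^{-1}\int_0^ye_{i+j}w$ and $\varrho^{-1}e_iw$ have degree at most $\nu(\widehat m-1)+2r+1\le\widehat N/10$. By Lemma 5.2, they are bounded by $\mathfrak C\widehat m^2$ on $[0,1]$. Proposition 5.4 and $\varrho\ge\widehat m^{-2}$ give

$$\|\widehat{\mathbf G}-\mathbf G\|+\|\widehat\Upsilon-\Upsilon\|\le\mathfrak C\widehat m^2e^{-\widehat N/4}\le\mathfrak C\varrho^{r+1}. \tag{10}$$

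*Invertibility.* We have $[y_0,y_0+\varrho]\subset I$, so Lemma 5.2 gives

$${}^t\mathbf a\,\mathbf G\,\mathbf a\ge4^{-\nu}S_0\int_0^1\Big(\sum_{i\le r}a_iu^i\Big)^2du\ge\mathfrak c\|\mathbf a\|^2.$$

By (10), $\widehat{\mathbf G}$ is positive definite and $\|\widehat{\mathbf G}^{-1}\|\le\mathfrak C$.

*Bias.* Let $t=\sum a_ie_i$ be the Taylor polynomial of $\tilde h$ at $y_0$ of degree $\lceil\beta\rceil-1$. Then $\|\mathbf a\|\le\mathfrak C$ and $a_0=\tilde h(y_0)$. The contribution of $I$ to $(\Upsilon-\mathbf G\mathbf a)_i$ is $\varrho^{-1}\int_Ie_iw(\tilde h-t)\tilde S$. Its modulus is at most

$$\mathfrak C\varrho^\beta\int_{\mathbb R}|u|^{i+\beta}(1+|u|)^{-\nu}du\le\mathfrak C\varrho^\beta.$$

Outside $I$, $\varrho^{-1}|e_k|w\le\mathfrak C\varrho^{\nu-2r-1}$ for $k\le2r$, so the remaining contribution is $O(\varrho^{r+2})$.

The minimizer therefore satisfies

$$\|\hat{\mathbf a}-\mathbf a\|=\|\widehat{\mathbf G}^{-1}(\widehat\Upsilon-\widehat{\mathbf G}\mathbf a)\|\le\mathfrak C\varrho^\beta.$$

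Multiplying the coordinate of index 0 by $\varphi'(x)$ gives $|\hat h(x)-h_X(x)|\le\mathfrak C\rho_N(x)^\beta$, simultaneously for all $x\in A$. □

#### 5.3.1. Proof of Lemma 5.3

Let $\omega=\omega_{S_Z}$ and $\mathcal N'=\mathcal N(K,\omega^{1/16})$. Four applications of Lemma 5.1 c) give

$$N_n(S_Z)\le16\,\mathcal N'+15\log(64K^2R).$$

Choose $Q\in\Pi_K$ with $Q(-1)=1$ and $Q^2\le2e^{-2\mathcal N'}\omega^{-1/8}$ on $[0,R]$.

For $v\in[0,R]$, we have $\mathbb P(q(Z)\ge v)\le S_Z(v)\le\omega(v)$. As $\omega$ is nonincreasing, this implies $\mathbb P\{\omega(q(Z))\le u\}\le u$ for all $u>0$. Hence $\int\omega^{-1/8}dG\le8/7$. Moreover $\|Q^2\|_{\infty,R}\le2n^{1/8}e^{-2\mathcal N'}$. By (9),

$$\widehat J(Q)\le\int Q^2dG+(2n^{-1/7}+Rn^{-1/8})\|Q^2\|_{\infty,R}\le6R\,e^{-2\mathcal N'}.$$

Thus $\widehat N\ge N_n(S_Z)/8-\mathfrak C\log L$, and (8) concludes. □

#### 5.3.2. Proof of Proposition 5.4

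Put $\lambda=e^{-\widehat N}$, and let $P$ attain the minimum in (3). By Lemma 5.1 a), we may take its zeros to be nonnegative. Then $|P(z)|\ge1$ whenever $\mathrm{Re}\,z\le-1$.

Inequalities (5) and (6) give $\|P\|^2_{\infty,R}\le(K+1)^2n^{1/8}\lambda$ and $1\le4^K\|P\|_{\infty,R}$. Using $4^K\le n^{0.035}$ and (9), we deduce

$$n^{-1/7}(1+\|P\|_{\infty,R})\le\sqrt\lambda,\qquad\int P^2d\widehat G\le\lambda,\qquad\int P^2dG\le2\lambda. \tag{11}$$

For $|z+2|=1$ and $v\ge0$, we have $|v-z|\ge1$ and

$$\frac1{v-z}=\frac{P(z)-P(v)}{P(z)(v-z)}+\frac{P(v)}{P(z)(v-z)}.$$

The first term is a polynomial in $v$ of degree less than $K$, bounded on $[0,R]$ by $1+\|P\|_{\infty,R}$. The second has modulus at most $|P(v)|$. By (9), (11) and the Cauchy–Schwarz inequality,

$$\Big|\int\frac{(\widehat G_l-G_l)(dv)}{v-z}\Big|\le4\sqrt\lambda,\qquad\Big|\int d(\widehat G_l-G_l)\Big|\le\sqrt\lambda.$$

The rational function $H\circ\sigma$ has no pole other than $-2$, and it tends to $H(1)$ at infinity. Hence, for $v\ge0$,

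$$H(\sigma(v))=H(1)+\frac1{2\pi i}\oint_{|z+2|=1}\frac{H(\sigma(z))}{v-z}\,dz.$$

On this circle $|1-\sigma(z)|=2$. Applying (6) to $H(1-\cdot)$ gives $|H(\sigma(z))|\le10^{\deg H}\|H\|_{\infty,1}$. The integral in the statement is thus at most $5\cdot10^{\widehat N/10}e^{-\widehat N/2}\|H\|_{\infty,1}$ in modulus, and $10^{1/10}<e^{1/4}$. □

### 5.4. Proof of Theorem 3.2

On $\mathcal P(S)$, we have $\omega_{S_Z}\le2\omega_S$, so $N_n(S_Z)\ge N_n(S)-\log2$. The upper bounds follow from Theorem 3.1.

For each lower bound we construct two hypotheses. Take $r=\lceil\beta\rceil-1$, $\omega=\omega_S$, $m=\lceil N_n(S)\rceil$ and $b=2+1/\gamma$. Let $k$ be $K$ times a fixed power of 2, and put $V=k/(e^2R)=kU/(2e^2K)$. By (A2), this power can be chosen so that

$$e^{-k}\le n^{-b},\qquad|f_\varepsilon^*(u)|\le n^{-b}\quad\text{for }|u|>V. \tag{12}$$

The following lemma is proved in Section 5.4.1.

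**Lemma 5.5.** *There is a real polynomial $a$ with $|a|_\beta\le\mathfrak C$, $\|a\|_{\infty,2}\le\mathfrak Cm^{-\beta}$ and*

$$\Big|\int_0^2aP\Big|\le e^{-m}\|P\omega\|_{\infty,R}\qquad\text{for all }P\in\Pi_k. \tag{13}$$

*It can be chosen to satisfy either of the following:*

- *(I) $\|a\|_A\ge\mathfrak cm^{-\beta}$;*
- *(II) for a given $x_0\in A$, $|a(x_0)|\ge\mathfrak c\rho_m(x_0)^\beta$ and $\int_0^2|a|\le\mathfrak C\rho_m(x_0)^{\beta+1}$.*

• *Cancelling the moments.* Let $Q\in\Pi_k$ be defined by $\int_0^RQP\omega^2=\int_0^2aP$ for all $P\in\Pi_k$. Taking $P=Q$ and using (13) and Lemma 5.1 d), we get

$$\|Q\omega\|_{\infty,R}\le(k+1)^2e^{-m}\le e^{-m/2}.$$

For a small constant $\eta\in(0,1)$, put

$$\psi_0=\eta\,(a\mathbb 1_{[0,2]}-Q\omega^2\mathbb 1_{[0,R]}).$$

Its moments of orders $0,\dots,k$ vanish, and its $\mathbb L^1$ and $\mathbb L^2$ norms are at most 1.

Let $S^\circ$ equal 1 on $[0,2]$ and $S$ on $(2,\infty)$. It is a survival function. Let $E=\{x\in[0,R]:S^\circ(x)<1/n\}$, and set

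$$\psi=\psi_0\mathbb 1_{E^c}+\frac12\Big(\int_E\psi_0\Big)\mathbb 1_{[0,2]}.$$

Then $\int\psi=0$. As $\omega=1/n$ on $E$, we have $\|\psi-\psi_0\|_1\le2Re^{-m/2}/n=o(1/n)$. Markov's inequality for $Q$ on $[0,2]$ gives $|\psi-\eta a|_\beta\le e^{-m/3}$. On $(2,\infty)$, we have $|\psi|\le e^{-m/2}S^\circ\mathbb 1_{(2,R]}$.

• *The two hypotheses.* Under the first, $h_X(x)=h_0(x)=\theta/(1+x)$ and $S_C=S^\circ$. Here $\theta\in(0,1/2]$ is fixed so that $|h_0|_\beta\le B/2$ and $3^{-\theta}>S_0$. This law belongs to $\mathcal P(S)$.

For this law, write $S_Z=(1+x)^{-\theta}S^\circ$, $g=h_0S_Z$ and $\mu=\mathbb P(Z\in\cdot\,,\ \delta=0)$. Let $\Psi(x)=\int_x^\infty\psi=-\int_0^x\psi$. On $[0,2]$, both $\psi$ and $\Psi$ are $O(m^{-\beta})$. On $(2,\infty)$, we have $|\psi|\le e^{-m/3}g$, and hence $|\Psi|\le e^{-m/3}S_Z$. Both functions vanish beyond $R$.

With the convention $0/0=0$, define

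$$h_1=h_0+\frac{\psi-h_0\Psi}{S_Z+\Psi},\qquad S_X^{(1)}(x)=\exp\Big(-\int_0^xh_1\Big),\qquad S_C^{(1)}=\frac{S_Z+\Psi}{S_X^{(1)}}.$$

Then $h_1\ge0$ and $h_1(S_Z+\Psi)=g+\psi$. Since $d(S_Z+\Psi)=-(g+\psi)\,dx-d\mu$, the product rule gives $dS_C^{(1)}=-d\mu/S_X^{(1)}$. Thus $S_C^{(1)}$ is a survival function.

The second hypothesis takes $X$ and $C$ independent with survival functions $S_X^{(1)}$ and $S_C^{(1)}$. The censored part of the law of $Z$ is still $\mu$, and its uncensored part has density $g+\psi$. If $S\equiv1$, then $\mu=0$ and both hypotheses are uncensored.

The bounds above give $\int_0^\infty|h_1-h_0|\to0$ and $\sup|\Psi|/S_Z\to0$. Hence $S^\circ/2\le S_C^{(1)}\le2S^\circ$ and $(S_Z+\Psi)(2)\ge S_0$. They also give $|h_1-h_0|_\beta\le\mathfrak C\eta+o(1)$. For $\eta$ small enough, the second law therefore belongs to $\mathcal P(S)$.

• *Separation.* As $S_Z+\Psi\le1$, we have $|h_1-h_0|\ge|\psi|-|\Psi|/2$ on $A$. In case (I), $\|\Psi\|_A\le\|\psi\|_A$, so

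$$\|h_1-h_0\|_A\ge\mathfrak cm^{-\beta}.$$

In case (II), $|\Psi(x_0)|\le\mathfrak C\rho_m(x_0)^{\beta+1}$, so

$$|h_1(x_0)-h_0(x_0)|\ge\mathfrak c\rho_m(x_0)^\beta.$$

• *Distance between the observed laws.* The two laws of $(Y,\delta)$ are at total variation distance $\frac12\|\psi\star f_\varepsilon\|_1$. The vanishing moments of $\psi_0$ give

$$|\psi_0^*(u)|\le(R|u|)^k/k!\le e^{-k}\qquad\text{for }|u|\le V.$$

By (12) and Parseval's formula, $\|\psi_0\star f_\varepsilon\|_2^2\le(V+1)n^{-2b}$. Splitting the real line into $[-n^{2/\gamma},R+n^{2/\gamma}]$ and its complement, we obtain

$$\|\psi_0\star f_\varepsilon\|_1\le(R+2n^{2/\gamma})^{1/2}(V+1)^{1/2}n^{-b}+\mathbb P(|\varepsilon|>n^{2/\gamma})=o(1/n).$$

Since $\|\psi-\psi_0\|_1=o(1/n)$, the total variation distance between the two $n$-samples tends to zero, uniformly in $S$ and $x_0$. Le Cam's two-point inequality gives both lower bounds. □

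#### 5.4.1. Proof of Lemma 5.5

Let $p_j(x)$ be the Legendre polynomial of degree $j$ evaluated at $1-x$. On $[0,2]$, put $\Delta_j(x)=\sqrt{x(2-x)}/j+j^{-2}$. We use three classical facts, valid uniformly in $j\ge1$ and $x\in[0,2]$.

- **(F1)** $|p_j(x)|\le1$ and $p_j(x)^2\le\mathfrak C/(j^2\Delta_j(x))$ (Szegő, 1975, §7.3).
- **(F2)** $\sum_{i<j}(i+\frac12)p_i(x)^2\asymp1/\Delta_j(x)$ (the Christoffel function estimate; Nevai, 1979).
- **(F3)** If $P\in\Pi_j$ and $|P|\le\Delta_j^\beta$ on $[0,2]$, then $|P^{(i)}|\le\mathfrak C(\beta,i)\Delta_j^{\beta-i}$ on $[0,2]$ for every $i\ge1$ (Dzyadyk's inequality; Dzyadyk and Shevchuk, 2008).

Write $\Delta=\Delta_m$, so that $\Delta\asymp\rho_m$ on $A$. We have $|\Delta(x)-\Delta(y)|\le\sqrt{2|x-y|}/m\le\sqrt{2|x-y|\Delta(y)}$. It follows that

$$\Delta(x)\le2\Delta(y)+|x-y|,\qquad\frac{\Delta(x)}{\Delta(y)}\le8\Big(1+\frac{|x-y|}{\Delta(x)}\Big). \tag{14}$$

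We take $a=p_DW$, with $D$ chosen below and

$$W(x)=m^{1/2-\beta}\{x(2-x)\}^\nu\ \text{ in case (I)},\qquad W(x)=m\Delta(x_0)^{\beta+1/2}w_{m,x_0/2}(x/2)\ \text{ in case (II)}.$$

• *Proof of (13).* In both cases, $W\in\Pi_{2\nu m}$ and $\|W\|_{\infty,2}\le\mathfrak Cm$. Since $\mathcal N(2j,\omega)\le\mathcal N(2j,\omega^2)$, repeated use of Lemma 5.1 c) gives $\mathcal N(k,\omega)\le\mathfrak Cm$. By (6) and Lemma 5.1 b),

$$|W(z)P(z)|\le e^{\mathfrak Cm}\|P\omega\|_{\infty,R}\qquad\text{for }|z|\le4,\ P\in\Pi_k.$$

On $[0,2]$, $p_D$ is orthogonal to the terms of degree less than $D$ in the Taylor expansion of $WP$ at 0. Cauchy's estimates for the other terms give

$$\Big|\int_0^2aP\Big|\le4\cdot2^{-D}e^{\mathfrak Cm}\|P\omega\|_{\infty,R}.$$

So (13) holds for every $D\ge D_0$, where $D_0$ is a fixed integer multiple of $m$.

• *Case (I).* Take $D=D_0$. By (F1),

$$|a(x)|\le\mathfrak Cm^{-\beta}\{x(2-x)\}^{\nu-1/4}\le\mathfrak C\Delta(x)^\beta.$$

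We have $\int_0^1p_D^2=1/(2D+1)$, while (F1) gives $\int_0^up_D^2\le\mathfrak C\sqrt u/D$. For a small fixed $u>0$, it follows that $\int_u^1p_D^2\ge\mathfrak c/m$. This yields (I).

• *Case (II).* Since $\Delta_{\Gamma j}\le\Delta_j/\Gamma$, (F2) provides an absolute integer $\Gamma$ such that

$$\sum_{D_0\le i<\Gamma D_0}(i+\tfrac12)p_i(x_0)^2\ge1/\Delta_{D_0}(x_0).$$

Hence some $D\in[D_0,\Gamma D_0)$ satisfies $p_D(x_0)^2\ge\mathfrak c/(m^2\Delta(x_0))$. With Lemma 5.2, this gives $|a(x_0)|\ge\mathfrak c\Delta(x_0)^\beta$.

Put $\tau(x)=1+|x-x_0|/\Delta(x_0)$. By (F1) and Lemma 5.2,

$$|a(x)|\le\mathfrak C\Delta(x_0)^{\beta+1/2}\Delta(x)^{-1/2}\tau(x)^{-\nu}.$$

Inequality (14) gives $\Delta(x_0)\le8\tau(x)\Delta(x)$, and $\nu\ge\beta+2$. We obtain both $|a|\le\mathfrak C\Delta^\beta$ and $|a|\le\mathfrak C\Delta(x_0)^\beta\tau^{1/2-\nu}$. Integrating the latter yields (II).

• *Hölder norm.* In both cases, $a$ has degree $O(m)$ and $|a|\le\mathfrak C\Delta^\beta\le\mathfrak Cm^{-\beta}$. Let $j=\lceil\beta\rceil-1$. By (F3), $|a^{(i)}|\le\mathfrak C\Delta^{\beta-i}$ for $i\le j+1$.

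Let $x<y$. If $y-x\le\min_{[x,y]}\Delta$, use the bound on $a^{(j+1)}$ and the mean value theorem. Otherwise, (14) gives $\Delta\le3(y-x)$ on $[x,y]$, and we use the bound on $a^{(j)}$. In either case, $|a^{(j)}(x)-a^{(j)}(y)|\le\mathfrak C(y-x)^{\beta-j}$. □

### 5.5. Proof of Proposition 4.1

Part 1) follows from (8) and $K/\sqrt R\asymp N_n^\circ$. For the other parts, we use two observations, with $T\ge2$.

**(a)** If $j\le K$ and $\omega_S(x)(4x/T)^j\le1$ on $[T,R]$, then $N_n(S)\ge j/\sqrt T-\log2$. Indeed, $\mathsf T_j(1-2x/T)$ is then admissible in (4), and (7) applies.

**(b)** If $P\in\Pi_j$ and $|P(x)|\le e^{dx/T}$ on $[0,T]$ for an integer $d\ge0$, then $|P(-1)|\le e^{2(j+d)/\sqrt T}$. Indeed, $P(x)(1-x/T)^d$ is bounded by 1 on $[0,T]$, and (6) and (7) apply.

• *Part 2).* Recall that $R^{s'}\asymp L$. If $\Lambda(x)=O(x^{s'})$, then $\omega_S(x)\ge e^{-dx/R}$ on $[0,R]$ for an integer $d=O(L)$. Observation (b) with $T=R$ gives $N_n(S)=O(N_n^\circ)$.

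Conversely, fix $u\ge1$ and suppose that $S(R/u)\le1/n$. Apply (a) with $T=R/u$ and $j=\lfloor K/\log(4u)\rfloor$. For large such $n$,

$$\frac{N_n(S)}{N_n^\circ}\ge\mathfrak c\,\frac{\sqrt u}{\log(4u)}, \tag{15}$$

with $\mathfrak c$ independent of $u$. If $\Lambda(x)/x^{s'}\to\infty$, the condition $S(R/u)\le1/n$ holds for all large $n$.

If only $\limsup\Lambda(x)/x^{s'}=\infty$, the condition holds for infinitely many $n$. To see this, write $R\ge\mathfrak c_0L^{1/s'}$ and choose arbitrarily large $x$ with $\Lambda(x)\ge(ux/\mathfrak c_0)^{s'}+1$. The least $n$ with $\log n\ge(ux/\mathfrak c_0)^{s'}$ satisfies $S(R/u)\le S(x)\le1/n$. Letting $u\to\infty$ in (15) proves both remaining claims.

• *Part 3), lower bound on the index.* Take $j=\lfloor L/(2\log L)\rfloor$ and $T=\mathfrak C_0j^{1/p}$, with $\mathfrak C_0$ large. On $[T,R]$, we have $(4x/T)^j\le L^{2j}\le n$. If $p<\infty$, we also have

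$$j\log(4x/T)\le4j(x/T)^p=4\mathfrak C_0^{-p}x^p\le\Lambda(x).$$

If $p=\infty$, then $S=0$ on $[T,R]$. In both cases, (a) gives $N_n(S)\ge\mathfrak cj^{1-1/(2p)}$.

• *Part 3), upper bound on the index.* Put $\kappa=(1/s'-1/p)/2$, $j=\lceil3L/(\kappa\log L)\rceil$ and $T=2j^{1/p}$. Then $R/T\ge L^\kappa$.

Let $P$ be admissible in (4). It is bounded by $n$ on $[0,R]$, and hence by $6^Kn\le n^2$ on $|z|\le R$. Its Taylor polynomial $P_j$ of degree $j$ therefore satisfies

$$|P(z)-P_j(z)|\le2n^2L^{-\kappa j}\le1\qquad\text{for }|z|\le T.$$

On $[0,T]$, we have $|P(x)|\le1/\omega_S(x)\le e^{dx/T}$ for an integer $d=O(j)$. Applying (b) to $P_j/2$ gives $|P(-1)|\le1+2e^{2(j+d)/\sqrt T}$. Thus $N_n(S)\le\mathfrak Cj^{1-1/(2p)}$. □
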